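# The Cost of Deleting Redundant Features from Data with a Small Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting decision trees to a minimal support set can increase their size exponentially, even when only one feature is deleted. We ask what remains of this loss when the data set itself is recognised by a tree of size $s$ and height $h$. Deleting $r$ features then leaves a tree of size at most $s^{2^r}$ and a tree of height at most $\min\{2^rh,h^2\}$. We show that the exponent $2^r$ is asymptotically optimal when $2^r=s^{o(1)}$, and that the height bound is optimal up to a constant factor. For $r\ge8$ and $h\ge Cr^52^r$, with $C$ a constant, both bounds remain optimal up to a factor $O(r^7)$, in the exponent and in the height respectively, even if every assignment of the support set occurs in the data. This also gives total Boolean functions for which $r$ random bits save a factor $\Omega(2^r/r^7)$ in zero-error query complexity, where $2^r$ is the most possible.

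## 1 Descriptions

A classification instance (CI) $E$ consists of disjoint sets of positive and negative examples over binary features. A *support set* $S$ is a set of features that distinguishes every positive example from every negative one. The *size* of a decision tree (DT) is its number of leaves, and its *height* is the largest number of tests on a path. No path tests a feature twice. We write $dts(E,S)$ and $dth(E,S)$ for the minimum size and height of a DT for $E$ with features in $S$. Logarithms are binary.

A *description* of $E$ is a tree with leaves labelled $+$, $-$ and $\bot$, such that an assignment reaches a $+$ leaf exactly when it is a positive example, and a $-$ leaf exactly when it is a negative example. Relabelling the $\bot$ leaves turns a description into a DT for $E$.

Throughout, $r\ge1$ is the number of features outside $S$, and $K=2^r$. We call $E$ *functional* if every assignment of $S$ extends to at most one example, and *complete* if it extends to at least one.

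The note [1] adds one or two redundant features to the parity instance $E_k$. It shows that the only minimal support set then gives exponentially worse trees than the full set of features. Its instances are both functional and complete. They also have no small description: changing one feature of an example never gives an example with the same label, so each of the $2^k$ examples needs its own leaf. This suggests the following question.

> If $E$ has a description of size $s$ and height $h$, how much can the deletion of $r$ redundant features cost?

The table summarises our answer. The upper bounds hold for all instances. In every lower bound, $S$ is the only minimal support set. The constant $C$ is absolute, and $c_\varepsilon>0$ depends only on $\varepsilon>0$.

| Measure | Upper bound | Lower bound | Conditions for the lower bound |
|---|---|---|---|
| $dts(E,S)$ | $s^{2^r}$ | $\big(\sigma/(128\log^3\sigma)\big)^{2^r}$ | $E$ functional, $\sigma=s/4^r\ge2^{10}$ |
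| $dth(E,S)$ | $\min\{2^rh,h^2\}$ | $(1-\varepsilon)2^rh$ | $E$ functional, $2^r\le c_\varepsilon h$ |
| $\log dts(E,S)$ and $dth(E,S)$ | $2^rh$ | $\Omega(2^rh/r^7)$ | $E$ complete, $r\ge8$, $h\ge Cr^52^r$ |

For instances that are both functional and complete we do not determine the cost; see Section 1.4.

**Earlier work.** Support sets are used for learning small DTs by Ordyniak and Szeider [2]. A deleted feature acts as a nondeterministic bit, and DTs with witnesses of bounded length were studied by Raz, Tardos, Verbitsky and Vereshchagin [3]. When the number of such bits is unrestricted, the bound $h^2$ is the classical certificate argument [4]. For total functions, size is then bounded quasi-polynomially by Ehrenfeucht and Haussler [5], and a quasi-polynomial loss occurs by Jukna, Razborov, Savický and Wegener [6].

The closest result that we know is due to Ambainis et al. [8], who build on the pointer functions of Göös, Pitassi and Watson [7]. They give a total function on $\tilde O(m^2)$ bits with deterministic query complexity $\Omega(m^2)$ and zero-error query complexity $\tilde O(m)$. Fixing $\tilde O(m^2)$ random runs of their algorithm, as in Newman's argument [9], gives complete instances with a loss of $2^{r/2}/\mathrm{poly}(r)$. Section 1.3 raises this to $2^r/\mathrm{poly}(r)$. The columns and marks of Sections 1.2 and 1.3 are adapted from [7, 8].

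We start with the upper bounds, which are elementary.

► **Lemma 1.** *If $E$ has a description of size $s$ and height $h$, then every support set $S$ satisfies $dts(E,S)\le s^{K}$ and $dth(E,S)\le\min\{Kh,h^2\}$.*

**Proof.** Fixing the features outside $S$ in all possible ways turns the description into $K$ trees on $S$. Run them one after another, and return the first answer other than $\bot$. On an example, some tree answers, and every answer is correct because $S$ is a support set. The resulting DT has size at most $s^K$ and height at most $Kh$.

For the bound $h^2$ we follow [4]. Each path to a $+$ or $-$ leaf gives a positive or negative *term*, namely its at most $h$ conditions on $S$. Since $S$ is a support set, every positive term contradicts every negative term. Call a term *live* if it is consistent with the tests made so far.

While terms of both signs are live, choose a live positive term and test all its untested features. Every live negative term contains one of these features. Hence, after $h$ rounds, a live negative term would be fully satisfied, and then no positive term would be live. So after at most $h$ rounds all live terms have the same sign, which we return. ◀

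Our lower bounds are built from *families* $T_1,\dots,T_K$ of trees on a common set $X$ of features, with leaves labelled $+,-,\bot$. A tree *answers* on an assignment if it does not return $\bot$. We require that some tree answers on some assignment, and that no assignment receives both signs. A *separator* is a DT on $X$ that agrees with every answer of every $T_t$.

► **Lemma 2.** *Consider a family on $N\ge2$ features, with total size $s_0$ and maximum height $h_0$. There is a CI $E$ with a unique minimal support set $S$ and exactly $r$ other features such that:*

1. *$E$ has a description of size at most $s_0+r+8N$ and height at most $r+1+\max\{h_0,\lceil\log N\rceil+2\}$.*
2. *Every DT for $E$ on $S$ yields a separator of no larger size or height.*
3. *$E$ is functional if at most one tree answers on each assignment, and complete if at least one does.*

**Proof.** Let $X=\{x_0,\dots,x_{N-1}\}$, and assume without loss of generality that $T_1$ answers on an assignment $x^*$. The $r$ redundant features encode an index $t\in[K]$. The set $S$ consists of $X$, two new features $u,v$, and $\lceil\log N\rceil$ new features encoding a number $y$. Put $x_y=0$ for $y\ge N$.

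We define $E$ by its description, which first tests $u$.

- If $u=0$, it reads $t$ and runs $T_t$.
- If $u=1$, it checks along a path that $t=1$, and returns $\bot$ otherwise. It then reads $y$, $x_y$ and $v$, and returns $+$ if $x_y\ne v$ and $-$ otherwise.

The set $S$ is a support set, and items 1 and 3 follow from the construction. Item 2 follows by fixing $u$, $v$ and $y$ to $0$.

It remains to find, for each feature of $S$, two examples of opposite signs that differ only in that feature. For $v$ and the features of $X$, use $u=1$ and a suitable $y$. For bit $i$ of $y$, use $u=1$, the values $y=0$ and $y=2^i<N$, and $x_0\ne x_{2^i}$. For $u$, take $x^*$ and $t=1$, and choose $v$ so that the label for $u=1$ is opposite to $T_1(x^*)$. Thus every support set contains $S$. ◀

### 1.1 For Size

Let $a\ge6$ be an integer and let $c=\lceil\log(8a^2)\rceil$. Fix a map $\varphi:\{0,1\}^a\to[a]\times\{+,-\}$ that is onto on every subcube of dimension at least $c$. Such a map exists, since a uniformly random map fails with probability at most
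$$3^a\cdot2a\cdot\Big(1-\frac1{2a}\Big)^{2^c}\le 3^a\cdot 2a\cdot e^{-4a}<1.$$

The features are a block $X_t$ of $a$ bits for each $t\in[K]$, and an $a\times a$ matrix $M_{t,t'}$ of bits for each pair $t<t'$. For $i\in[a]$, the *line* $L(t,i)$ is the following partial assignment:

- row $i$ of $M_{t,t'}$ is set to $1$ for every $t'>t$;
- column $i$ of $M_{t',t}$ is set to $0$ for every $t'<t$.

The tree $T_t$ reads $X_t$ and computes $(i,\gamma)=\varphi(X_t)$. It then checks $L(t,i)$ along a path, and returns $\gamma$ if the line is satisfied and $\bot$ otherwise.

For $t<t'$, the lines $L(t,i)$ and $L(t',j)$ contradict each other at entry $(i,j)$ of $M_{t,t'}$. So at most one tree answers on any assignment.

► **Lemma 3.** *Every separator of this family has size at least $\big(2^a/(16a^2)\big)^K$.*

**Proof.** Consider a leaf of a separator, and let $\pi$ be the partial assignment on its path. Charge each value fixed by $\pi$ to one index. A bit of $X_t$ is charged to $t$. An entry of $M_{t,t'}$ is charged to $t$ if its value is $0$, and to $t'$ if its value is $1$. Only values charged to $t$ can contradict a line of $t$, and each of them contradicts at most one such line.

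Suppose that at most $a-c$ values are charged to some $t$. Then some line $L(t,i)$ is consistent with $\pi$, and at least $c$ bits of $X_t$ are free. For either sign $\gamma$, we can therefore extend $\pi$ so that $L(t,i)$ holds and $\varphi(X_t)=(i,\gamma)$. The leaf receives assignments on which $T_t$ gives both signs, a contradiction.

Hence every leaf has depth at least $K(a-c)$, and there are at least $2^{K(a-c)}$ leaves. The lemma follows from $2^c<16a^2$. ◀

► **Theorem 4.** *Let $r\ge1$ and $\sigma=s/4^r\ge2^{10}$. There is a functional CI $E$ with a description of size at most $s$, whose only minimal support set $S$ omits $r$ features and satisfies*
$$dts(E,S)\ \ge\ \Big(\frac{\sigma}{128\log^3\sigma}\Big)^{2^r}.$$

**Proof.** Let $a$ be the largest integer with $2a2^a\le\sigma$. Then $6\le a\le\log\sigma$ and $2^a>\sigma/(8a)$. The family has total size at most $K^2a2^a$, and it uses $N\le K^2a^2$ features. Lemma 2 gives a description of size at most
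$$K^2a2^a+9K^2a^2\le2K^2a2^a\le s.$$
Finally, apply Lemma 3 and the inequality $2^a/(16a^2)>\sigma/(128a^3)$. ◀

For fixed $r$, the worst case is therefore $s^{2^r}$ up to a polylogarithmic factor. The exponent is $(1-o(1))2^r$ whenever $2^r=s^{o(1)}$. Taking $\sigma$ to be a large constant gives $dts(E,S)=2^{\Omega(\sqrt s)}$ with fewer than $\frac12\log s$ deleted features.

### 1.2 For Height

The trees of Section 1.1 have height about $Ka$, so height needs a different family.

Let $b\ge2$ and $d\ge8K\log b$ be integers, and put $n=bd$. The features form $K$ *columns*. Each column has $n$ *cells*, and each cell has $b$ bits. A cell is *marked* if its parity is odd. A column is *clean* if it has no marked cell.

► **Lemma 5.** *There is a map $\psi:\{0,1\}^{nb}\to[n]^K\times\{+,-\}$ with the following property. Let $\pi$ be a partial assignment of a column with at least $2^d$ clean completions, let $U_1,\dots,U_K\subseteq[n]$ have size $d$, and let $\gamma$ be a sign. Then $\psi$ maps some clean completion of $\pi$ into $U_1\times\dots\times U_K\times\{\gamma\}$.*

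**Proof.** Choose $\psi$ uniformly at random. For fixed $\pi,U_1,\dots,U_K,\gamma$, each completion succeeds independently with probability $b^{-K}/2\ge2^{-d/8-1}$. So all of them fail with probability at most $\exp(-2^{7d/8-1})$.

The number of choices is at most $3^{nb}2^{nK+1}\le e^{2n(b+K)}$. Moreover,
$$2n(b+K)\le2b^2Kd\le2^{d/8}d^2/4<2^{7d/8-1},$$
where we use $b^2\le b^K\le2^{d/8}$, $K\le d/8$ and $d\ge16$. A union bound completes the proof. ◀

The tree $T_t$ reads column $t$, and returns $\bot$ if it is not clean. Otherwise $\psi$ maps the column to some $(p_1,\dots,p_K,\gamma)$, and the tree reads cell $p_{t'}$ of column $t'$ for every $t'\ne t$. It returns $\gamma$ if all these cells are marked, and $\bot$ otherwise.

If $T_t$ answers, then $t$ is the only clean column. So at most one tree answers. Each tree has height at most $b^2d+(K-1)b$.

► **Lemma 6.** *Every separator of this family has height at least $Kd(b-1)^2$.*

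**Proof.** We answer $0$ to every test, with one exception. If the test reads the last unread bit of a cell, and $n-d$ cells of that column have already been read completely, we answer $1$. Thus every column $t'$ always has a set $U_{t'}$ of $d$ cells, each of which is marked or has an unread bit.

Suppose that a leaf is reached after fewer than $Kd(b-1)^2=K(n-d)(b-1)$ tests. Some column $t$ has received fewer than $(n-d)(b-1)$ tests, so fewer than $n-d$ of its cells have had $b-1$ or more bits read. All answers in this column were therefore $0$, and at least $d$ of its cells have two unread bits. Hence it has at least $2^d$ clean completions.

For either sign $\gamma$, Lemma 5 gives a clean completion with sign $\gamma$ and with $p_{t'}\in U_{t'}$ for all $t'$. Complete the other columns so that these cells are marked. Then $T_t$ returns $\gamma$. Both signs occur at the leaf, a contradiction. ◀

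► **Theorem 7.** *For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that the following holds whenever $2\le2^r\le c_\varepsilon h$. There is a functional CI $E$ with a description of height at most $h$, whose only minimal support set $S$ omits $r$ features and satisfies*
$$dth(E,S)\ge(1-\varepsilon)2^rh.$$
*Over all CIs, for every $r\ge1$ and all sufficiently large $h$, the worst case is $\Theta(\min\{2^rh,h^2\})$.*

**Proof.** Choose $b$ with $(b-1)^2\ge(1-\varepsilon/2)\,b(b+1)$, and put $d=\lfloor h/(b(b+1))\rfloor$. For small enough $c_\varepsilon$ we have $d\ge\max\{8K\log b,\,2/\varepsilon\}$.

The family uses $N=Kb^2d$ features, and $\lceil\log N\rceil+2\le b^2d+(K-1)b$. So Lemma 2 gives a description of height at most
$$r+1+b^2d+(K-1)b\le b(b+1)d\le h.$$
By Lemma 6,
$$dth(E,S)\ge Kd(b-1)^2\ge(1-\varepsilon/2)^2Kh\ge(1-\varepsilon)Kh.$$

For the last statement, fix $\varepsilon=1/2$. If $2^r>c_\varepsilon h$, use the instance for $r'=\lfloor\log(c_\varepsilon h)\rfloor$ and add $r-r'$ features that the description never tests. This gives the lower bound $\Omega(h^2)$. The upper bound is Lemma 1. ◀

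### 1.3 For Complete Instances

In the previous two families, most assignments receive no answer, and this freedom matters. Ehrenfeucht and Haussler [5] show that a total function of $N$ variables, with a DNF and a CNF of $s$ terms and clauses in all, has a DT of size $N^{O(\log^2s)}$. Applied to the terms in the proof of Lemma 1, this gives $dts(E,S)\le2^{O(\log^3s)}$ for every complete instance. So Theorem 4 fails for complete instances when $r$ is large. We show that the dependence on $r$ nevertheless remains exponential, with base $2$, until $2^r$ is close to $h$.

Let $r\ge8$. Let $m=2^\mu$ be the largest power of two with $m\le K/(16r)$, and put $n=2m$. The features form $m$ columns of $n$ cells, and each cell has $2\mu+2$ bits. Depending on its first bit, a cell holds either a *mark* $j\in[m]$ or a *pointer* to one of the $2m^2$ cells. A pointer uses all the remaining bits and a mark uses $\mu$ of them, so every string is valid.

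Column $j$ is a *winner* if

- it contains no mark, and
- for every $i\ne j$, one of its pointers leads to a cell of column $i$ that holds the mark $j$.

There is at most one winner. Let $g$ be the total function that is positive exactly when a winner exists. It is a variant of the functions in [8].

► **Lemma 8.** *Every DT for $g$ has height at least $m^2$.*

**Proof.** We fix the content of a cell when one of its bits is first tested. In each column, the first $m$ cells touched receive pointers to themselves. The next $m$ receive the marks $1,\dots,m$.

After fewer than $m^2$ tests, some column $j$ has fewer than $m$ touched cells. Every other column either holds the mark $j$ or has an untouched cell where we can put it. Column $j$ has no mark and has room for $m-1$ pointers, so it can be made a winner.

On the other hand, every column without a mark has an untouched cell. Putting a mark there leaves no winner. So the value of $g$ is not yet determined. ◀

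The trees of our family search for the winner by sampling rows. The difficulty is that we have only $K=O(m\log m)$ trees for an input of more than $m^2$ bits, which is too few for a union bound over all inputs. We take a union bound over the contents of a single column instead, and use a search that tolerates a few misjudged columns.

Put
$$\eta=\frac1{8\mu},\qquad\Lambda=9\eta^{-2}\ln(2Kn),\qquad p_\ell=\min\{1,\Lambda/2^\ell\}\quad(\ell\in[\mu]).$$
For each $t\in[K]$ and *level* $\ell\in[\mu]$ we choose a set $P_{t,\ell}\subseteq[n]$ of rows. Its *estimate* of a set $Z\subseteq[n]$ is $|Z\cap P_{t,\ell}|/p_\ell$. It *misjudges* $Z$ if this estimate differs from $|Z|$ by more than $\eta(|Z|+2^\ell)$.

► **Lemma 9.** *The sets can be chosen so that $|P_{t,\ell}|\le2\Lambda n/2^\ell$ for all $t$ and $\ell$, and so that for every $\ell$ and $Z$, at most $2^\ell$ of the sets $P_{1,\ell},\dots,P_{K,\ell}$ misjudge $Z$.*

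**Proof.** Put each row in $P_{t,\ell}$ independently with probability $p_\ell$. Both claims are immediate for levels with $p_\ell=1$, so assume $p_\ell<1$.

By Bernstein's inequality, a set $Z$ of size $z$ is misjudged with probability at most
$$2\exp\big(-\eta^2p_\ell(z+2^\ell)/3\big)=2(2Kn)^{-3(z+2^\ell)/2^\ell}.$$
So the probability that at least $2^\ell$ of the $K$ independent sets misjudge $Z$ is at most
$$(2K)^{2^\ell}(2Kn)^{-3(z+2^\ell)}\le(2Kn)^{-3z-2}.$$
There are at most $n^z$ sets of size $z$. Summing over $Z$ and $\ell$ gives at most $2\mu(2Kn)^{-2}<1/2$.

Each $P_{t,\ell}$ has expected size $\Lambda n/2^\ell\ge2\Lambda$. By the Chernoff bound, some set exceeds twice its expected size with probability at most $K\mu e^{-2\Lambda/3}<1/2$. ◀

For an assignment, let $Z_j$ be the set of rows in which column $j$ holds a mark. To *sample column $j$ at level $\ell$*, the tree $T_t$ reads its cells in the rows $P_{t,\ell}$ and obtains the estimate of $Z_j$.

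The tree $T_t$ maintains a set $B$ of candidates, initially $[m]$. For $\ell=\mu,\dots,1$ it performs the following round, at the start of which $|B|\le2^\ell$.

1. Sample every column of $B$ at level $\ell$, and remove those in which a mark is seen. If now $|B|\le2^{\ell-1}$, end the round.
2. Let $C_{\ell-1}$ consist of $2^{\ell-1}$ columns of $B$. For $i=\ell-1,\dots,1$, sample the columns of $C_i$ at level $i$, and let $C_{i-1}$ be the half with the smallest estimates.
3. Read the single column $j$ of $C_0$ completely. If it has no mark, set $B=\{j\}$. Otherwise keep in $B$ only the indices that occur as marks in column $j$. If $|B|>2^{\ell-1}$, return $\bot$.

After the last round, at most one candidate remains. The tree reads that column and the cells it points to. It returns $+$ if the candidate is a winner, and $-$ if it is not or if $B$ is empty. Step 2 is the median elimination procedure of Even-Dar, Mannor and Mansour [10], run on the fixed samples.

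► **Lemma 10.** *Each $T_t$ has height $O(r^6m)$, and all its answers agree with $g$. On every assignment, at least $K/2$ of the trees answer.*

**Proof.** A winner contains no mark, and its index occurs as a mark in every other column. So neither step 1 nor step 3 removes a winner from $B$, and all answers are correct.

Sampling at most $2^i$ columns at level $i$ reads at most $2\Lambda n$ cells. This happens at most $\mu^2$ times, and all other steps together read at most $(\mu+2)n$ cells. Since $\Lambda=O(r^3)$ and a cell has $O(r)$ bits, the height is $O(r^6m)$.

Fix an assignment, and let $e_{t,\ell}$ be the number of columns $j$ for which $P_{t,\ell}$ misjudges $Z_j$. By Lemma 9,
$$\frac1K\sum_{t}\sum_{\ell}\frac{e_{t,\ell}}{2^\ell}\le\frac{m\mu}{K}\le\frac1{16}.$$
By Markov's inequality, at least half of the indices $t$ satisfy
$$e_{t,\ell}\le2^\ell/8\quad\text{for every }\ell.\tag{$*$}$$
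We show that $T_t$ answers for each such $t$.

Consider a round $\ell$ that reaches step 2, and put $\Delta=2^{\ell-1}/\mu=4\eta2^\ell$. Suppose that column $j$ is not misjudged at some level $i\le\ell$. If $|Z_j|\le2^\ell$, its estimate is within $\Delta/2$ of $|Z_j|$. If $|Z_j|>2^\ell$, its estimate exceeds $(1-2\eta)2^\ell\ge2^{\ell-1}$. Consequently, for every $\tau\le2^{\ell-1}$:

- (a) if $|Z_j|\le\tau$, then the estimate is at most $\tau+\Delta/2$;
- (b) if the estimate is at most $\tau$, then $|Z_j|\le\tau+\Delta/2$.

We claim that, for $i=\ell-1,\dots,0$, at least three quarters of the columns $j\in C_i$ satisfy $|Z_j|\le(\ell-i)\Delta$.

All columns of $C_{\ell-1}$ have estimate $0$ at level $\ell$. By $(*)$, at most $2^\ell/8=|C_{\ell-1}|/4$ of them are misjudged. So (b) gives the claim for $i=\ell-1$.

Assume the claim for some $i\ge1$. By $(*)$ and (a), at least $5/8$ of the columns of $C_i$ have estimate at most $(\ell-i)\Delta+\Delta/2$ at level $i$. Hence all columns of $C_{i-1}$ do. This value is at most $\mu\Delta=2^{\ell-1}$, and at most $2^i/8=|C_{i-1}|/4$ of these columns are misjudged. So (b) gives the claim for $i-1$.

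For $i=0$, the claim says that the column read in step 3 has at most $\ell\Delta\le2^{\ell-1}$ marks. Thus step 3 leaves $|B|\le2^{\ell-1}$, and the tree never returns $\bot$. ◀

To pass from height to size we use the standard substitution of parities; see, for example, Urquhart [11]. Let $f^{\oplus w}$ be obtained from a total function $f$ by replacing each variable with the parity of its own block of $w$ features.

► **Lemma 11.** *If every DT for $f$ has height at least $D$, then every DT for $f^{\oplus w}$ has size at least $2^{(w-1)D}$.*

**Proof.** Walk down a DT for $f^{\oplus w}$. Answer each test by a fair coin, unless it reads the last unread feature of a block. In that case, choose the parity of the block so that the minimum height of a DT for the corresponding restriction of $f$ drops by at most one.

An incomplete block can still have either parity. So at least $D$ blocks are complete when a leaf is reached, and at least $(w-1)D$ coins have been tossed. Every leaf is thus reached with probability at most $2^{-(w-1)D}$. ◀

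► **Theorem 12.** *There is a constant $C$ such that the following holds for all $r\ge8$ and $h\ge Cr^52^r$. There is a complete CI $E$ with a description of height at most $h$, and hence of size at most $2^h$, whose only minimal support set $S$ omits $r$ features and satisfies*
$$dth(E,S)\ \ge\ \log dts(E,S)\ =\ \Omega\big(2^rh/r^7\big).$$

**Proof.** Let $q=O(r^6m)=O(r^52^r)$ be the height bound of Lemma 10, and put $w=\lfloor h/(2q)\rfloor$. For large enough $C$ we have $w\ge2$.

Replace each feature in the trees $T_t$ by a parity of $w$ features. The new trees have height at most $h/2$ and use $h^{O(1)}$ features. For large enough $C$, Lemma 2 therefore gives a complete CI with a description of height at most $h$.

By Lemma 10, every separator computes $g^{\oplus w}$. Lemmas 8 and 11 now give
$$\log dts(E,S)\ge(w-1)m^2\ge\frac{hm^2}{8q}=\Omega\Big(\frac{hm}{r^6}\Big).$$
The theorem follows from $m>2^r/(32r)$. ◀

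With $s=2^h$ and $r$ as large as the theorem allows, deleting fewer than $\log\log s$ features already forces size $2^{\Omega(\log^2s/(\log\log s)^{12})}$. This nearly matches the loss $2^{\Omega(\log^2 s)}$ that [6] obtains with no restriction on $r$.

Choosing $t$ at random also gives a statement about query complexity.

► **Corollary 13.** *For $r$ and $h$ as in Theorem 12, some total Boolean function has deterministic query complexity $\Omega(2^rh/r^7)$, but has a randomised algorithm that uses $r$ random bits and at most $h$ queries, never errs, and answers with probability at least $1/2$.*

**Proof.** Take $g^{\oplus w}$, and run the tree of a uniformly random index $t$. The claims follow from Lemma 10 and the proof of Theorem 12. ◀

Any such algorithm can be derandomised with $2^rh$ queries by trying all its random strings. Up to the factor $O(r^7)$, this is therefore the best possible general derandomisation in this range, even for total functions.

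### 1.4 For One Feature

We return to the exact setting of the size example in [1], where $r=1$ and $E$ is both functional and complete. Lemma 1 replaces the exponential loss by the bounds $s^2$ and $2h$. Some polynomial loss in size remains.

Let $f(x_1,x_2,x_3,y)$ equal $x_1$ if $x_1=x_2=x_3$, and $y$ otherwise. This is the four-bit majority function with a tie-breaking bit, used to separate DTs from subcube partitions in [12]. Identify $1$ with $+$ and $0$ with $-$, and define two trees.

- $T_1$ reads $x_1$ and $x_2$. If they equal $(1,0)$, it reads and returns $y$. If they are equal, it reads $x_3$ and returns $x_1$ provided that $x_3=x_1$.
- $T_2$ reads $x_3$. If $x_3=0$, it reads $x_2$, and it reads and returns $y$ provided that $x_2=1$. If $x_3=1$, it reads $x_1$, and it reads and returns $y$ provided that $x_1=0$.

In all other cases the trees return $\bot$.

► **Theorem 14.** *For every $w\ge2$ there is a functional and complete CI $E$ with a description of height at most $3w+2$, whose only minimal support set $S$ omits one feature and satisfies $dts(E,S)\ge2^{4w-4}$.*

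**Proof.** The tree $T_1$ answers for $x_1x_2x_3\in\{100,101,000,111\}$, and $T_2$ answers for the other four values. Both agree with $f$ and have height $3$.

Every DT for $f$ has height $4$. Indeed, setting $y=1$ leaves $x_1\vee x_2\vee x_3$, and setting $x_1=0$ leaves $y\wedge(x_2\vee x_3)$. Both functions need three further tests, and $f$ is symmetric in $x_1,x_2,x_3$.

Substitute parities of $w$ features, and apply Lemmas 2 and 11. ◀

In this setting, the optimal exponent for size and the optimal factor for height thus lie between $4/3$ and $2$. We leave their exact values open. We also do not know whether the loss can grow exponentially in $r$ for instances that are both functional and complete. Theorems 4, 7 and 12 show that it can under either property alone.
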